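\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pos}{\mathcal{P}}

\title{All Lossless S-Procedures under Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finsler's lemma and the S-lemma express non-negativity of a quadratic form under one quadratic constraint as a linear matrix inequality, without conservatism. We determine all finite systems of real homogeneous quadratic equations and inequalities that share this property, assuming only that the inequalities are strict at some feasible point. The answer was previously known for equations alone and for two inequalities. Every lossless system of inequalities turns out to consist of non-overlapping blocks of four kinds: a single inequality, inequalities with a common linear factor, a tetrahedron, and a convex polygon with its circumscribed conics. If equations are present, the inequalities can act only on one linear component of their solution set. As applications, we find all side conditions that can be added to Finsler's lemma for an indefinite matrix, and all solid polyhedral cones on which finitely many scalar multipliers give an exact test.
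\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ultiplier} arguments in control go back to the following results of Finsler and Yakubovich~\cite{Finsler,Yakubovich}, see also~\cite{More,Polik}. We write $M(x)$ for $x^\top Mx$.

\begin{lemma}\label{lem:classic}
Let $M,N\in\Sy^n$, where $N$ is indefinite.
\begin{enumerate}[label=(\alph*)]
\item $M(x)\geqslant0$ whenever $N(x)=0$ if and only if $M+\alpha N\succcurlyeq0$ for some $\alpha\in\R$.
\item $M(x)\geqslant0$ whenever $N(x)\geqslant0$ if and only if $M-\tau N\succcurlyeq0$ for some $\tau\geqslant0$.
\end{enumerate}
\end{lemma}

Meijer \emph{et al.}~\cite{Meijer} extended part (a) to every $N$ by means of a coupling condition, which completes the theory for one equation. Among their motivating applications are piecewise linear systems with sliding modes and projection-based controllers~\cite{Heemels,Eijnden}. There the state is typically subject to several constraints at once, such as the equation of a switching surface and the inequalities of a cell.

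We therefore consider a \emph{system} consisting of a subspace $\E\subset\Sy^n$ of equations and finitely many inequalities $N_1,\dots,N_k\in\Sy^n$. Its null set and its feasible set are
\begin{align*}
V&=\{x\in\R^n\mid E(x)=0\text{ for all }E\in\E\},\\
S&=\{x\in V\mid N_i(x)\geqslant0\text{ for all }i\}.
\end{align*}
A \emph{Slater point} is a vector $p\in V$ with $N_i(p)>0$ for all $i$. The S-procedure uses the first of the following statements as a test for the second:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item\label{S1} $M+E-\sum_i\tau_iN_i\succ0$ for some $E\in\E$ and $\tau_i\geqslant0$;
\item\label{S2} $M(x)>0$ for all $x\in S\setminus\{0\}$.
\end{enumerate}
The system is \emph{lossless} if \ref{S1} and \ref{S2} are equivalent for every $M\in\Sy^n$. This is the property needed when $M$ contains decision variables. Its relation to the non-strict version is given in Lemma~\ref{lem:dual} below. It can fail already for two inequalities.

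\begin{example}\label{ex:first}
Let $N_1(x)=x_1x_2$ and $N_2(x)=x_1^2-x_2^2$ on $\R^2$. The form $G(x)=x_2(x_1-x_2)$ is non-negative on $S$, so $M=G+\frac14I$ satisfies \ref{S2}. Every matrix $M-\tau_1N_1-\tau_2N_2$ has trace $-\frac12$, so \ref{S1} fails. On the other hand, $S=\{x\mid G(x)\geqslant0\}$, and the system becomes lossless once the valid inequality $G$ is added.
\end{example}

The example raises two questions. Which systems are lossless, and which can be made lossless by adding finitely many valid inequalities? The first question has been settled for equations alone~\cite{BSV1,BSV2} and for two inequalities~\cite{AKW}. For three or more inequalities we know only of sufficient conditions.

In this paper we list all lossless systems that have a Slater point, in any dimension and with any number of equations and inequalities. This also answers the second question for every feasible set with non-empty interior. The list consists of the known constructions and one further infinite family, attached to convex polygons, which we have not found in the literature. The main work is to show that there is nothing else. We do so by proving that a lossless system forces certain points to be feasible as soon as they are ``visible'' from a boundary point of $S$. This rigidity is strong enough to determine $S$.

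Section~\ref{sec:existing} recalls the known cases. The classification is stated in Section~\ref{sec:main} and applied in Section~\ref{sec:appl}. Section~\ref{sec:concl} concludes, and the proofs are collected in the Appendix.

{\bf Notation.} $\Sy^n$ is the space of real symmetric $n\times n$ matrices with $\langle A,B\rangle=\operatorname{tr}AB$, and $\Sy^n_+$ is its positive semi-definite cone. We identify a symmetric matrix with its quadratic form. In particular, the product $ab$ of two linear forms is an element of $\Sy^n$. For $D\subset\R^n$, we write $\pm D=D\cup(-D)$, and $\Pos(D)$ is the cone of quadratic forms that are non-negative on $D$. The \emph{facet forms} of a polyhedral cone with non-empty interior are the linear forms that define its facets, taken non-negative on the cone. Inequalities that differ by a positive factor are not distinguished.

\section{Existing lossless S-procedures}\label{sec:existing}
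To a system we attach the cone of certifiable matrices and its dual,
\begin{align*}
\C&=\Sy^n_++\E+\{\textstyle\sum_i\tau_iN_i\mid\tau_i\geqslant0\},\\
\K&=\{Y\in\Sy^n_+\mid Y\perp\E,\ \langle N_i,Y\rangle\geqslant0\text{ for all }i\}.
\end{align*}
The next lemma is standard, cf.~\cite{Sturm,Hildebrand,AKW}. Part (a) says that a system is lossless exactly when $\K$ is \emph{rank-one generated}, which is the terminology used in optimization.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[label=(\alph*)]
\item A system is lossless if and only if every $Y\in\K$ is a sum of matrices $xx^\top$ with $x\in S$.
\item Losslessness is preserved by linear substitutions $x=Tz$, and in particular by restriction to a subspace.
\item Suppose that there is a Slater point and that $\E$ contains no non-zero semi-definite matrix. Then some $Y_0\succ0$ in $\K$ has $\langle N_i,Y_0\rangle>0$ for all $i$, the cone $\C$ is closed, and the system is lossless if and only if $\C=\Pos(S)$.
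\end{enumerate}
\end{lemma}
\noindent The identity $\C=\Pos(S)$ is the equivalence of the non-strict versions of \ref{S1} and \ref{S2}.

\subsection{The case of equations}
For $k=0$, the problem was solved by Blekherman, Smith and Velasco for irreducible null sets~\cite{BSV1}, and by Blekherman, Sinn and Velasco in general~\cite{BSV2}. The equivalence of \ref{E2} and \ref{E3} below is due to~\cite{EGHP}.

\begin{lemma}[\cite{BSV2,EGHP}]\label{lem:bsv}
Let $X$ be the Zariski closure in complex projective space of a set of real points that span $\R^n$. Let $\mathcal I$ be its real homogeneous ideal and $\mathcal I_2$ the space of quadratic forms in $\mathcal I$. The following are equivalent:
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item\label{E1} every quadratic form that is non-negative on the real points of $X$ lies in $\Sy^n_++\mathcal I_2$;
\item\label{E2} $\mathcal I$ has Castelnuovo--Mumford regularity at most two;
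\item\label{E3} the irreducible components $X_j$ of $X$ have minimal degree in their spans, and they can be ordered so that, with $X_{<j}=X_1\cup\dots\cup X_{j-1}$,
\[X_{<j}\cap X_j=\spn X_{<j}\cap\spn X_j\quad\text{for all }j\geqslant2.\]
\end{enumerate}
\end{lemma}
\noindent Under these conditions $\mathcal I$ is generated by $\mathcal I_2$. The varieties of minimal degree are classically known, and each is smooth or a cone over a smooth one~\cite{EH}. By Lemmas~\ref{lem:dual} and~\ref{lem:bsv}, the lossless spaces $\E$ without non-zero semi-definite elements are precisely these spaces $\mathcal I_2$.

\subsection{The case of inequalities}
Two inequalities were treated by Argue, K{\i}l{\i}n\c{c}-Karzan and Wang.

\begin{lemma}[\cite{AKW}]\label{lem:akw}
A system of two inequalities $N_1,N_2$ is lossless if and only if a non-trivial linear combination of $N_1$ and $N_2$ is positive semi-definite, or $N_1$ and $N_2$ have a common linear factor.
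\end{lemma}

Both conditions remain sufficient for more inequalities, the first if imposed on every pair and the second if the factor is common to all~\cite{AKW}. The first is the basis of the theory of non-intersecting constraints~\cite{YAB,Joyce,AKK}. A third source of examples is Diananda's theorem~\cite{Diananda}: a form that is non-negative on the orthant of $\R^4$ is the sum of a positive semi-definite and an entrywise non-negative matrix. It yields lossless systems for triangles, quadrilaterals and tetrahedra. Other polytopes of dimension at most three are handled in~\cite{AB} by triangulation, with one matrix inequality per simplex. Exactness for one given $M$ and few constraints is a different question, for which we refer to~\cite{Ai}.

\section{Main results}\label{sec:main}
Two simplifications affect neither losslessness nor the existence of a Slater point. If $\E$ contains a semi-definite $E\neq0$, then the image of every $Y\in\K$ lies in $\ker E$, and we may restrict the system to $\ker E$. If some $N_i$ lies in the cone $\C$ of the remaining constraints, then it is \emph{redundant} and may be deleted. We call a system \emph{reduced} if neither step applies. Every system becomes reduced after finitely many steps.

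\subsection{Systems of inequalities}
Two inequalities $N$ and $N'$ are \emph{separated} if $N+\lambda N'\succcurlyeq0$ for some $\lambda>0$. For indefinite matrices this means that no vector violates both.

Let $Q\subset\R^3$ be the cone over a convex polygon with facet forms $\ell_1,\dots,\ell_m$. A \emph{circumscribed conic} of $Q$ is a non-zero form in $\Pos(Q)$ that vanishes at five or more vertices of the polygon. Since no three vertices are collinear, such a form is non-singular and is determined by five of these vertices. The \emph{polygon system} of $Q$ consists of the products $\ell_i\ell_j$, $i<j$, and the finitely many circumscribed conics.

\begin{theorem}\label{thm:ineq}
Let $\E=\{0\}$, and let $N_1,\dots,N_k$ be a reduced system with a Slater point. It is lossless if and only if it can be partitioned into blocks such that inequalities from different blocks are separated and each block is one of the following:
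\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item\label{B1} a single inequality;
\item\label{B2} a star, i.e., products $\ell_0\ell_1,\dots,\ell_0\ell_m$ of linear forms;
\item\label{B3} a tetrahedron, i.e., the six products $\ell_i\ell_j$, $i<j$, of four linearly independent linear forms;
\item\label{B4} a polygon system in the variable $Tx$, where $T\in\R^{3\times n}$ has rank three.
\end{enumerate}
\end{theorem}

The proof is elementary. Two of its ingredients are of independent use. The first establishes the family \ref{B4}.

\begin{proposition}\label{prop:polygon}
Every polygon system is lossless. If the polygon has at least five vertices, then any four consecutive vertices lie on a circumscribed conic.
\end{proposition}

The second shows that this family has no counterpart in higher dimensions, whichever valid inequalities are used.

\begin{proposition}\label{prop:polytope}
Let $D\subset\R^n$ be a polyhedral cone with non-empty interior whose facet forms span a space of dimension $r$. If $\pm D$ is the feasible set of a lossless system, then $r\leqslant3$, or $r=4$ and $D$ has four facets.
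\end{proposition}

\subsection{Systems of equations and inequalities}
The next theorem reduces the mixed case to Lemma~\ref{lem:bsv} and Theorem~\ref{thm:ineq}, and so completes the classification.

\begin{theorem}\label{thm:mixed}
A reduced system with $k\geqslant1$ and a Slater point is lossless if and only if the following hold:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{C1} the equations $\E$ alone form a lossless system;
\item\label{C2} there is a linear subspace $L\subset V$ such that $N_1,\dots,N_k$ vanish on $V\setminus L$;
\item\label{C3} the restrictions of $N_1,\dots,N_k$ to $L$ can be partitioned into blocks as in Theorem~\ref{thm:ineq}.
\end{enumerate}
In that case, $M$ is non-negative on $S$ if and only if $M+E-\sum_i\tau_iN_i\succcurlyeq0$ for some $E\in\E$ and $\tau_i\geqslant0$.
\end{theorem}

\subsection{Discussion}
For $k=2$, only \ref{B1} and \ref{B2} can occur, in agreement with Lemma~\ref{lem:akw}. For general $k$, every block other than \ref{B1} contains a matrix of rank two. Hence the non-intersection condition of~\cite{AKW,AKK} is necessary when there are no such matrices.

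\begin{corollary}\label{cor:generic}
In the setting of Theorem~\ref{thm:ineq}, suppose that no $N_i$ has rank two. Then the system is lossless if and only if its inequalities are pairwise separated.
\end{corollary}

Theorem~\ref{thm:ineq} also answers the second question of the introduction. If $S$ has non-empty interior, then any finitely many non-zero forms in $\Pos(S)$ have a common Slater point. So $S$ has a finite lossless description if and only if it is the feasible set of one of the listed systems. The blocks \ref{B2}--\ref{B4} contribute only flat pieces to the boundary of $S$, and the zero set of a block \ref{B1} lies entirely in $S$. Thus a curved piece of the boundary must extend to a whole quadric inside $S$. For instance, in dimension two or more, no finite set of valid inequalities makes the (homogenized) S-procedure exact on a half ball, or on the intersection of two balls whose boundaries cross.

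Some assumption such as Slater's is needed for a list of this kind.

\begin{example}
For any vectors $v_1,\dots,v_s$, the cone generated by the matrices $v_jv_j^\top$ is polyhedral. By Lemma~\ref{lem:dual}(a), its linear equations and inequalities form a lossless system. Taking all vectors with entries $\pm1$ shows that a list without any assumption would contain a complete linear description of every cut polytope.
\end{example}

For one semi-definite equation $N$ and $k=0$, the restriction to $\ker N$ can be avoided in the non-strict test. By~\cite[Thm.~1]{Meijer}, a form $M\in\Pos(S)$ then lies in $\C$ exactly when its zeros in $S$ belong to $\ker M$. With an inequality present, this coupling condition is no longer sufficient, which is why we reduce the system first.

\begin{example}
On $\R^4$, let $\E$ be spanned by $x_4^2$, and let $N_1(x)=x_1x_3-x_2^2$ and $M(x)=x_3^2+2x_2x_4$. The system is lossless and $M\in\Pos(S)$. The zeros of $M$ in $S$ are the multiples of $(1,0,0,0)$, which lie in $\ker M$. Yet $M+\alpha x_4^2-\tau N_1\succcurlyeq0$ is infeasible: the first row forces $\tau=0$, and the second row is then non-zero with a zero diagonal entry.
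\end{example}

\section{Applications}\label{sec:appl}
\subsection{Finsler's lemma with side conditions}
A sliding mode usually occupies only part of a switching surface $N(x)=0$, and it is natural to describe this part by inequalities. The resulting test is exact for all $M$ in just one situation.

\begin{corollary}\label{cor:finsler}
Let $\E$ be spanned by an indefinite matrix $N$, and let the system with inequalities $N_1,\dots,N_k$, $k\geqslant1$, be reduced and have a Slater point. It is lossless if and only if $N,N_1,\dots,N_k$ have a common linear factor.
\end{corollary}
\noindent In particular, if $N$ has rank three or more, every such system is conservative.

\subsection{Polyhedral cells}
In piecewise quadratic Lyapunov analysis~\cite{Johansson}, non-negativity of $M$ on a cell $D=\{x\mid Fx\geqslant0\}$ is commonly tested by
\begin{equation}\label{eq:jr}
M-F^\top\Theta F\succcurlyeq0,\qquad\Theta=\Theta^\top\text{ entrywise non-negative}.
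\end{equation}
We can now say when this test is exact and when it can be repaired.

\begin{corollary}\label{cor:cells}
Let $D=\{x\mid Fx\geqslant0\}$ have non-empty interior.
\begin{enumerate}[label=(\alph*)]
\item The test \eqref{eq:jr} is feasible for all $M\in\Pos(D)$ if and only if $D$ has at most four facets.
\item There are finitely many $N_i$ with $\Pos(D)=\Sy^n_++\{\sum_i\tau_iN_i\mid\tau_i\geqslant0\}$ if and only if $D$ has at most four facets or $\operatorname{rank}F\leqslant3$.
\end{enumerate}
\end{corollary}

So if a partition depends on three outputs only, then adding the circumscribed conics to \eqref{eq:jr} gives an exact test on every cell. This holds for any state dimension and any number of facets.

\begin{example}
Let $D$ be generated by $(1,t,t^2)$ for $t=-2,\dots,2$. Its facet forms are
\[x_3\pm x_2,\qquad x_3\pm3x_2+2x_1,\qquad4x_1-x_3,\]
and its only circumscribed conic is $G(x)=x_1x_3-x_2^2$. For $M=G$, the test \eqref{eq:jr} fails, because each term of a certificate would have to vanish at all five generators. By Proposition~\ref{prop:polygon}, the test $M-F^\top\Theta F-\tau G\succcurlyeq0$ with one extra multiplier $\tau\geqslant0$ is exact for every $M$.
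\end{example}

Part (b) also applies to the cone over the box $[0,1]^d$. Burer and Letchford~\cite{BL} showed that the semidefinite relaxation of box-constrained quadratic programming with product and triangle inequalities is not exact for $d=3$. By Corollary~\ref{cor:cells}, for $d\geqslant3$ no finite family of linear cuts in the same variables makes it exact.

\section{Conclusions}\label{sec:concl}
Under Slater's condition, the real S-procedure with finitely many constraints is lossless only for the systems described in Lemma~\ref{lem:bsv} and Theorems~\ref{thm:ineq} and~\ref{thm:mixed}. Their inequalities come in separated blocks of four kinds and act on a single linear subspace. On a set with non-empty interior that is not on the list, an exact test needs more than one matrix inequality with finitely many scalar multipliers, for example matrix-valued multipliers or a subdivision. We have not treated Hermitian forms, for which any two inequalities are lossless and the list must be different.

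\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:dual}}
(a) Perturbing $M$ by $\pm\varepsilon I$ shows that the system is lossless if and only if $\Pos(S)$ is the closure of $\C$. The dual cone of $\C$ is $\K$. The dual cone of $\Pos(S)$ is the cone generated by $\{xx^\top\mid x\in S\}$, which is closed.

(b) Let $ZZ^\top$ belong to the cone $\K$ of the substituted system. Then $TZZ^\top T^\top=XX^\top$ for a matrix $X$ with columns in $S$. After padding with zero columns, $X=TZO$ with $O$ orthogonal. The columns of $ZO$ give the required decomposition.

(c) By separation, some positive definite matrix is orthogonal to $\E$. Adding a large multiple of $pp^\top$, where $p$ is a Slater point, gives $Y_0$. Along a convergent sequence in $\C$, pairing with $Y_0$ bounds the semi-definite parts and the multipliers $\tau_i$. Hence $\C$ is closed, and the last claim follows from the proof of (a).\hfill$\square$

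\subsection{Proof of Proposition~\ref{prop:polygon}}
The feasible set of the polygon system is $\pm Q$. The cone $\Pos(Q)$ is closed and pointed, so it suffices to show that every $M$ spanning an extreme ray of $\Pos(Q)$ lies in $\C$. We may assume that $M\notin\Sy^3_+$. Since $Q$ has interior points, $M$ has a positive eigenvalue. It therefore has one or two negative eigenvalues.

Suppose that it has one. Then $\{x\mid M(x)<0\}=\pm C$ for an open convex cone $C$, and both $C$ and $-C$ are disjoint from $Q$. By separation, there are linear forms $a,b$ that are non-negative on $Q$, with $a<0$ on $C$ and $b<0$ on $-C$. Thus $ab<0$ on $\pm C$, while $ab>0$ in the interior of $Q$. Lemma~\ref{lem:classic}(b) gives $M-\tau ab\succcurlyeq0$ for some $\tau\geqslant0$. Since $a$ and $b$ are non-negative combinations of the facet forms, $M\in\C$.

Suppose that it has two. Then $\{x\mid M(x)\geqslant0\}=\pm C$ for a cone $C$ over an ellipse. As $Q\setminus\{0\}$ is connected, we may assume that $Q\subset C$. If $M$ vanished at four or fewer vertices, then, since $\dim\Sy^3=6$, some $G\notin\R M$ would vanish at the same vertices. For small $\varepsilon$, each form $M\pm\varepsilon G$ has the signature of $M$, and all vertices lie in the same convex half of the set where it is non-negative. Hence $M\pm\varepsilon G\in\Pos(Q)$, contradicting extremality. So $M$ is a circumscribed conic. This proves losslessness.

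Now let $v_1,\dots,v_m$, $m\geqslant5$, be the vertices in cyclic order. Let $a_{ij}$ be a linear form that vanishes at $v_i$ and $v_j$. Choose signs so that $a_{12},a_{23},a_{34}$ are facet forms and $a_{14}(v_2)<0$. Put
\[G=a_{12}a_{34}-\varepsilon a_{23}a_{14},\qquad\varepsilon>0.\]
On the cone generated by $v_1,\dots,v_4$, both $a_{12}a_{34}$ and $-a_{23}a_{14}$ are non-negative. For $i,j\in\{1,4,5,\dots,m\}$, the bilinear form of $a_{12}a_{34}$ is positive at $(v_i,v_j)$ unless $i=j\in\{1,4\}$, in which case $G(v_i)=0$. So, for small $\varepsilon$, the form $G$ is also non-negative on the cone generated by $v_1,v_4,\dots,v_m$. Hence $G\in\Pos(Q)=\C$.

Every term in a representation of $G$ vanishes at $v_1,\dots,v_4$. The semi-definite term is therefore zero, and the only product that can occur is $a_{12}a_{34}$. Since $G$ is not a multiple of this product, a circumscribed conic occurs.\hfill$\square$

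\subsection{Proof of Proposition~\ref{prop:polytope}}
Suppose that the conclusion fails. Since $D$ has interior points, $\E=\{0\}$. After deleting zero inequalities, the Slater points are dense in $D$. By Lemma~\ref{lem:dual}(b), we may restrict to any subspace through a Slater point. Restricting to a complement of $D\cap(-D)$, we may assume that $D$ is the cone over a polytope $\Pi$ of dimension $d=r-1\geqslant3$, which is not a tetrahedron.

If $d\geqslant4$, cut $\Pi$ with a generic hyperplane that separates the two ends of an edge from the other vertices. The section has at least $2(d-1)>d$ vertices, so it is not a simplex. Repeating this, we may assume that $d=3$.

Consider a plane that crosses $m\geqslant5$ edges of $\Pi$, in points $v_1,\dots,v_m$ in cyclic order. Let $e_1,\dots,e_m$ be the projective lines spanned by these edges. Consecutive edges lie in a common facet, so consecutive lines meet. After a small perturbation, the section contains a Slater point, and any $N_i$ that vanishes at $v_j$ vanishes on all of $e_j$.

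By Proposition~\ref{prop:polygon}, the section has a circumscribed conic through $v_1,\dots,v_4$ and a fifth vertex. This conic is determined by its zeros, so it spans an extreme ray of the cone of forms that are non-negative on the section. By losslessness, it is the restriction of some $N_i$. Therefore:
\begin{itemize}
\item[$(*)$] a quadric of rank three or four contains $e_1,\dots,e_4$ and at least one further line $e_j$.
\end{itemize}
On a quadric of rank three, all lines pass through one point. On a quadric of rank four, the lines fall into two rulings, and distinct lines that meet belong to different rulings. In the latter case there are neither three concurrent lines nor an odd cycle of successively meeting lines. We now choose the plane so that $(*)$ fails.

Suppose that $\Pi$ has a vertex $a$ of degree at least four. Separate $a$ and a neighbour $b$ from the other vertices. Then $m\geqslant5$, and we can number the edges so that $e_1,e_2,e_3$ pass through $a$, while $e_4$ passes through $b$ and not through $a$. This contradicts $(*)$ for either rank.

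Otherwise all vertices have degree three. Since $\Pi$ is not a tetrahedron, Euler's formula gives a facet with at least four vertices. Let $a,b,c$ be consecutive vertices of this facet. A slight tilt of its plane separates them from all other vertices. As $a$ and $c$ are not adjacent, the tilted plane crosses exactly five edges. By $(*)$, all five lines lie on the quadric. They form an odd cycle, which excludes rank four. Two of them meet at $a$ and two at $c$, which excludes rank three.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ineq}}
We need two lemmas, both for $\E=\{0\}$. The ``if'' part of the first is the familiar argument for non-intersecting constraints, cf.~\cite{YAB,AKW}.

\begin{lemma}\label{lem:split}
Let the inequalities be partitioned into groups, with inequalities from different groups separated. Then the system is lossless if and only if every group is.
\end{lemma}
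\begin{proof}
Let every group be lossless, and let $Y$ span an extreme ray of $\K$. If $\langle N_i,Y\rangle>0$ for all $i$, then $Y$ is extreme in $\Sy^n_+$ and has rank one. If $\langle N_i,Y\rangle=0$ for some $i$, write $Y=\sum_ax_ax_a^\top$ with each $x_a$ feasible for the group of $N_i$. Then $N_i(x_a)=0$ for all $a$. By separation, $x_a$ satisfies the inequalities of all other groups.

Conversely, let the system be lossless, and let $Y$ belong to the cone $\K$ of one group. If $Y$ satisfies all other inequalities, then it decomposes as required. Otherwise $\langle N_j,Y\rangle<0$ for some $N_j$ outside the group. The single inequality $-N_j$ is lossless~\cite{Sturm}, so $Y=\sum_ax_ax_a^\top$ with $N_j(x_a)\leqslant0$. By separation, each $x_a$ is feasible for the group.
\end{proof}

The second lemma is the visibility property mentioned in the introduction.

\begin{lemma}\label{lem:visible}
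Let the system be lossless, let $x\in S$, and put $A=\{i\mid N_i(x)=0\}$. Suppose that $x^\top N_iy>0$ and $N_i(y)\geqslant0$ for all $i\in A$, and that $N_i(y)=0$ for some $i\in A$. Then $y\in S$.
\end{lemma}
\begin{proof}
The vectors $x,y$ are linearly independent, and
\[N_i(y+sx)=N_i(y)+2s\,x^\top N_iy,\qquad i\in A.\]
So $y+sx$ is infeasible for $s<0$. It is feasible for large $s$, since $N_i(x)>0$ for $i\notin A$. Let $s_0\geqslant0$ be the least value for which $z=y+s_0x$ is feasible, and suppose that $s_0>0$. Then $N_i(x)+N_i(z)>0$ for every $i$. Hence, for small $\varepsilon>0$,
\[Y=xx^\top+zz^\top-\varepsilon(xz^\top+zx^\top)\in\K.\]
By losslessness, $Y=\sum_aw_aw_a^\top$ with $w_a=\alpha_ax+\beta_az\in S$. Comparing coefficients gives $\sum_a\alpha_a\beta_a=-\varepsilon$. Thus $z-tx\in S$ for some $t>0$, contrary to the choice of $s_0$.
\end{proof}

{\bf Sufficiency:} By Lemma~\ref{lem:split}, it is enough to consider one block. For \ref{B1} we use the S-lemma. For \ref{B3} and \ref{B4} we use Diananda's theorem and Proposition~\ref{prop:polygon}, together with Lemma~\ref{lem:dual}(b). For \ref{B2} we follow~\cite{Sturm,AKW}. Write $\ell_0(x)=c^\top x$ and let $Y\in\K$. If $Yc=0$, then the image of $Y$ lies in $\ker\ell_0\subset S$. Otherwise $x=Yc/\sqrt{c^\top Yc}$ satisfies $\ell_0(x)\ell_j(x)=\langle\ell_0\ell_j,Y\rangle\geqslant0$, and $Y-xx^\top$ is positive semi-definite with image in $\ker\ell_0$.

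{\bf Necessity:} Join two inequalities by an edge if they are not separated. By Lemma~\ref{lem:split}, each connected component of this graph is a lossless system, and it is reduced and has a Slater point. We may thus assume that the graph is connected and that $k\geqslant2$. We have to show that the system is of type \ref{B2}, \ref{B3} or \ref{B4}. Every $N_i$ is indefinite. It is therefore either irreducible, of rank at least three, or a product of two independent linear forms.

\emph{Step 1: No $N_i$ has its whole zero set in $S$.} Suppose that $N_i$ does, and let $j\neq i$. The set $\{N_j<0\}$ is connected up to the sign of $x$ and contains no zero of $N_i$. So $N_i$ has constant sign on it. If this sign is negative, then $N_j\geqslant0$ on $\{N_i\geqslant0\}$, and $N_j$ is redundant by Lemma~\ref{lem:classic}(b). Hence the sign is positive, and $N_j\geqslant0$ on $\{N_i\leqslant0\}$. By the same lemma, $N_i$ and $N_j$ are separated. This holds for all $j\ne i$, contradicting connectedness.

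\emph{Step 2: There are no curved walls.} Let $U$ be the open set of Slater points. Let $Z$ be the set of points at which two non-proportional irreducible factors of $N_1,\dots,N_k$ vanish, or at which the gradient of one such factor vanishes. This algebraic set has codimension at least two, so removing it from a connected open set leaves a connected set. We call the elements of $\partial U\setminus Z$ \emph{wall points}. Exactly one irreducible factor vanishes at a wall point $x$.

Suppose that this factor is an irreducible $N_i$. Then $N_ix\neq0$, and no other inequality vanishes at $x$. By Lemma~\ref{lem:visible} and $S=-S$, every zero $y$ of $N_i$ with $x^\top N_iy\neq0$ lies in $S$. Such $y$ are dense in the zero set of an indefinite form of rank at least three. This contradicts Step 1. So the factor that vanishes at a wall point is always linear.

\emph{Step 3: A polyhedral cone in $S$.} The kernels of the linear factors divide $\R^n$ into open chambers. Let $D$ be the closure of a chamber that meets $U$. The connected set $(\operatorname{int}D)\setminus Z$ contains no wall point, so it lies in $U$. Hence $\pm D\subset S$. In particular $D\neq\R^n$, so some inequality is a product, and $D$ has $m\geqslant2$ facets. Let $\ell_1,\dots,\ell_m$ be its facet forms, and define
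\[Q_i=\{\ell_i\geqslant0\}\cap\bigcap_b\{b\geqslant0\},\]
where $b$ runs over the linear forms for which $\ell_ib$ is one of the inequalities. Then
\begin{equation}\label{eq:sandwich}
D\subset Q_i,\qquad S\subset\pm Q_i\cup\ker\ell_i.
\end{equation}
One facet of $Q_i$ lies in $\ker\ell_i$. We call the others its \emph{far facets}, and we claim that
\begin{equation}\label{eq:far}
\text{every far facet of $Q_i$ lies in $S$.}
\end{equation}
Indeed, choose $x\notin Z$ in the facet $D\cap\ker\ell_i$. The inequalities that vanish at $x$ are exactly those of the form $N=\ell_ib$, and $b(x)>0$ for each of them. Let $y\in\partial Q_i$ with $\ell_i(y)>0$. Then $x^\top Ny=\frac12\ell_i(y)b(x)>0$ and $N(y)\geqslant0$ for all these $N$, and one of them vanishes at $y$. Lemma~\ref{lem:visible} gives $y\in S$, and \eqref{eq:far} follows by taking closures.

If $Q_i$ has only two facets, its far facet is half of a hyperplane. Since $S=-S$, we obtain
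\begin{equation}\label{eq:wedge}
\begin{gathered}
\text{if $Q_i$ has two facets, then $\ker b\subset S$}\\
\text{for one of the inequalities $\ell_ib$.}
\end{gathered}
\end{equation}

Suppose that $m=2$. Then $\ker\ell_1\subset\pm D\subset S$. All forms $b$ defining $Q_1$ are non-negative on $D$, so they lie in the span of $\ell_1,\ell_2$, and $Q_1$ has two facets. Now \eqref{eq:wedge} contradicts Step 1. Hence $m\geqslant3$. Below we use that any three facet forms of a cone are linearly independent, because they span distinct extreme rays of the dual cone.

\emph{Step 4: If $S$ contains a hyperplane $\ker\ell_0$, the system is a star.} A product $ab$ of independent forms can be semi-definite on $\ker\ell_0$ only if $\ell_0\in\spn\{a,b\}$. If $S$ contained a second hyperplane, all linear factors would therefore lie in one two-dimensional space. This is impossible, as $m\geqslant3$.

Let $\ell_i$ not be proportional to $\ell_0$. All forms $b$ defining $Q_i$ lie in $\spn\{\ell_0,\ell_i\}$, so $Q_i$ has two facets. By \eqref{eq:wedge}, one of these $b$ is a multiple of $\ell_0$. Choose the sign of $\ell_0$ so that $\ell_0\geqslant0$ on $D$. Then all these products $\ell_0\ell_i$ are among the inequalities. They form a star with feasible set $\pm D\cup\ker\ell_0$, which is contained in $S$ and hence equal to it. A star is lossless, so any further inequality would be redundant.

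\emph{Step 5: If $S$ contains no hyperplane, then $S=\pm D$.} By \eqref{eq:wedge}, every $Q_i$ has at least three facets. We claim that $\ell_j\geqslant0$ on $Q_i$ for all $i,j$.

Let $b_1,b_2$ define two far facets of $Q_j$, so that $\ell_jb_1\geqslant0$ and $\ell_jb_2\geqslant0$ on $S$. Let $\Gamma$ be the intersection of the closures of $S\cap\{\ell_j>0\}$ and $S\cap\{\ell_j<0\}$. The independent forms $\ell_j,b_1,b_2$ all vanish on $\Gamma$, so
\begin{equation}\label{eq:gamma}
\dim\Gamma\leqslant n-3.
\end{equation}
Suppose that $\ell_j$ takes a negative value on $Q_i$. Since $D\subset Q_i$, it then takes both signs on $Q_i$, and it does not vanish identically on any facet. Modulo $Q_i\cap(-Q_i)$, the cone $Q_i$ is the cone over a polytope of dimension at least two. Each vertex of this polytope lies on a far facet, so $\ell_j$ takes both signs on the union of the far facets. This union lies in $S$ by \eqref{eq:far}.

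If $\ell_j$ takes both signs on one far facet, then the intersection of this facet with $\ker\ell_j$ has dimension $n-2$ and lies in $\Gamma$. Otherwise $\ell_j$ has one sign on each far facet, and both signs occur. The adjacency graph of the facets stays connected when one facet is deleted, by Balinski's theorem for the dual polytope~\cite{Ziegler}. So two far facets of opposite signs share a face of dimension $n-2$, which lies in $\Gamma$. Both cases contradict \eqref{eq:gamma}, and the claim is proved.

It follows that $Q_i=D$ for all $i$. Since $\bigcap_i\ker\ell_i\subset D$, \eqref{eq:sandwich} gives $S=\pm D$.

\emph{Step 6: Identification of the system.} In the situation of Step 5, Proposition~\ref{prop:polytope} and $m\geqslant3$ show that $S$ is the feasible set of a block of type \ref{B3} or \ref{B4}. This block is lossless. Each of its members is determined, up to a factor, by its zeros in $S$, and so spans an extreme ray of $\Pos(S)$. Its members therefore span exactly the indefinite extreme rays of $\Pos(S)$.

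Since the given system is lossless, it contains a generator of each of these rays. Any further inequality would be redundant. So the system equals the block.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mixed}}
The final assertion is Lemma~\ref{lem:dual}(c).

{\bf Sufficiency:} Let $Y\in\K$. By \ref{C1}, $Y=Y_1+Y_2$, where $Y_1$ and $Y_2$ are sums of matrices $xx^\top$ with $x\in L$ and $x\in V\setminus L$, respectively. By \ref{C2}, the vectors in the second sum are feasible, and $\langle N_i,Y_1\rangle=\langle N_i,Y\rangle\geqslant0$. By \ref{C3} and the sufficiency part of Theorem~\ref{thm:ineq}, $Y_1$ decomposes over $S\cap L$.

{\bf Necessity:} By Lemma~\ref{lem:dual}, $\C=\Pos(S)$, and $S$ spans $\R^n$ because $Y_0\succ0$. The set $U$ of Slater points is semialgebraic and open in $V$. We can therefore choose $p\in U$ near which $V$ is a smooth manifold. Take coordinates $x=(x_0,w)$ with $p=(1,0)$, and let $T\subset\R^{n-1}$ be the tangent space of $\{w\mid(1,w)\in V\}$ at $0$.

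\emph{Step 1: Proof of \ref{C1}.} We compare $S$ with its projection from $p$, as in the theory of inner projections~\cite{Han}. If $M\in\Pos(S)$ and $M(p)=0$, then evaluating a certificate at $p$ shows that all $\tau_i$ vanish. Hence
\begin{equation}\label{eq:couple}
M+E\succcurlyeq0\ \text{ and }\ (M+E)p=0\quad\text{for some }E\in\E.
\end{equation}
The second relation is the observation behind the coupling condition of~\cite{Meijer}: a zero of a semi-definite form lies in its kernel.

Let $\mathcal I\subset\R[x_0,w]$ be the vanishing ideal of $S$. Then $\mathcal I'=\mathcal I\cap\R[w]$ is the vanishing ideal of the projection $S'$ of $S$ to the $w$-coordinates. We draw three conclusions from \eqref{eq:couple}.

(i) If $M\in\mathcal I_2$, then $M+E$ is semi-definite and vanishes on a spanning set, so it is zero. Thus $\mathcal I_2=\E$.

(ii) If $M$ depends only on $w$ and is non-negative on $S'$, then $Ep=0$, so $E\in\mathcal I'_2$. By Lemma~\ref{lem:bsv}, $\mathcal I'$ has regularity at most two.

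(iii) Let $\lambda(w)$ be a linear form that vanishes on $T$. Then $\lambda(w)=O(\|w\|^2)$ for $(1,w)\in V$ near $p$. So $M=x_0\lambda(w)+c\|w\|^2$ lies in $\Pos(S)$ for large $c$. By \eqref{eq:couple}, $\E$ contains a form $x_0\lambda(w)+h(w)$ with $h$ quadratic.

Let $\mathcal T$ be the ideal generated by these forms $\lambda$. Let $\mathcal J$ be the initial ideal of $\mathcal I$ with respect to the degree in $x_0$. If a homogeneous $f\in\mathcal I$ has leading part $x_0^jg(w)$, then $g$ is the lowest-order part of $f(1,w)$, so $g$ vanishes on $T$. If $j=0$, then $g\in\mathcal I'$. In particular $\mathcal I'\subset\mathcal T$, and with (iii) we obtain
\[\mathcal J=(\mathcal I')+x_0\mathcal T=(\mathcal I',x_0)\cap\mathcal T.\]
In the exact sequence
\[0\to\mathcal J\to(\mathcal I',x_0)\oplus\mathcal T\to(\mathcal T,x_0)\to0,\]
the middle term has regularity at most two by (ii). The last term is generated by linear forms and has regularity one. Hence $\mathcal J$ has regularity at most two. So does $\mathcal I$, since graded Betti numbers can only increase on passing to an initial ideal~\cite[Sec.~3.3]{HH}.

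By (i) and Lemma~\ref{lem:bsv}, $\E$ generates $\mathcal I$. Thus $V$ is the set of real points of the Zariski closure $X$ of $S$, and $\Pos(V)=\Sy^n_++\E$. This is \ref{C1}.

\emph{Step 2: The subspace $L$.} The set $\Omega=V\setminus S$ is open in $V$. It is non-empty, since otherwise $N_1\in\Pos(V)$ would be redundant. Let $x\in U$ and $z\in\Omega$. For small $\varepsilon>0$, the rank-two matrix $xx^\top+\varepsilon zz^\top$ lies in $\K$. If $x^\top Ez\neq0$ for some $E\in\E$, then the only feasible vectors in its image are the multiples of $x$, contrary to Lemma~\ref{lem:dual}(a). Hence
\[x^\top Ez=0\qquad\text{for all }x\in U,\ z\in\Omega,\ E\in\E.\]
It follows that $x+\varepsilon z\in U$ and $z+\varepsilon x\in\Omega$ for small $\varepsilon$. So $U$ and $\Omega$ span the same subspace $L$, and
\[L\subset V,\qquad V\setminus L\subset S.\]
Near $p$ we have $V=L$. By (iii), the Zariski tangent space of $X$ at $p$ is no larger than that of $L$. Therefore $L$ is an irreducible component of $X$.

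\emph{Step 3: Proof of \ref{C2}.} Order the components of $X$ as in \ref{E3}. For $j\geqslant2$, the linear space $X_{<j}\cap X_j$ lies in a single earlier component, and we join $X_j$ to such a component by an edge. This gives a tree. By \ref{E3}, $\R^n$ is the direct sum of the spans of the components, with these linear spaces identified along the edges.

Let $z\in V\setminus L$. Delete the edge at $L$ that leads towards a component containing $z$. Let $B$ be the set of real points of the components on the side of $z$, and let $W=\spn B$. Let $W'\supset L$ be the span of the other components. Then $W\cap W'$ is the linear space of the deleted edge, which lies in $B\cap L$. Consequently,
\[V\cap W=B,\qquad z\notin W'.\]
Each component is smooth or a cone over a smooth variety, and its real points are Zariski dense. So $B\setminus L$ is dense in $B$, and $B\subset S$. By \ref{C1} and Lemma~\ref{lem:dual} applied on $W$, each $N_i$ agrees on $B$ with a sum of squares of linear forms.

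Suppose that $N_i(z)>0$. Then one of these linear forms, say $a$, has $a(z)\neq0$. Extend $a$ to $\R^n$, and choose a linear form $u$ that vanishes on $W'$ but not at $z$. The product $au$ vanishes on $L$ and at every zero of $N_i$ in $V$, but not at $z$.

Since $N_i$ is not redundant and the cone $\C$ of the other constraints is closed, some $Y_1\succcurlyeq0$ satisfies all other constraints and has $\langle N_i,Y_1\rangle<0$. On the segment from $Y_1$ to $Y_0$ there is a positive definite matrix at which $N_i$ is the only active inequality. Hence the face $\{Y\in\K\mid\langle N_i,Y\rangle=0\}$ spans $(\E+\R N_i)^\perp$. By losslessness, this face is generated by matrices $xx^\top$ with $x\in S$ and $N_i(x)=0$. It follows that $au\in\E+\R N_i$. Evaluating at $p$ gives $au\in\E$, which contradicts $a(z)u(z)\neq0$. So $N_i(z)=0$, which is \ref{C2}.

\emph{Step 4: Proof of \ref{C3}.} The restriction of the system to $L$ is lossless, has no equations, and has the Slater point $p$. It is also reduced. Indeed, if $N_i-\sum_{j\neq i}\tau_jN_j$ with $\tau_j\geqslant0$ were non-negative on $L$, it would be non-negative on $V$ by \ref{C2}, and $N_i$ would be redundant by \ref{C1}. Theorem~\ref{thm:ineq} now applies.\hfill$\square$

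\subsection{Proof of Corollary~\ref{cor:finsler}}
Let the system be lossless, and let $L$ be as in \ref{C2}. If $N$ had rank at least three, then $V\setminus L$ would be dense in $V$, and $N_1$ would vanish at the Slater point. So $N=uv$ with independent linear forms $u,v$, and we may assume that $L\subset\ker v$. Every $N_i$ then vanishes on $\ker u$, so it is divisible by $u$.

Conversely, if there is a common factor, then $N,-N,N_1,\dots,N_k$ is a star. The proof that stars are lossless did not use a Slater point.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:cells}}
The facet forms of $D$ span the row space of $F$. The matrices that pass \eqref{eq:jr} form the cone $\C$ of the system of pairwise products of the facet forms, whose feasible set is $\pm D$.

If $D$ has at most four facets, this system is lossless by Diananda's theorem and Lemma~\ref{lem:dual}(b). Let $D$ have at least five facets, so that $\operatorname{rank}F\geqslant3$. If $\operatorname{rank}F\geqslant4$, no finite system with feasible set $\pm D$ is lossless, by Proposition~\ref{prop:polytope}. If $\operatorname{rank}F=3$, then Proposition~\ref{prop:polygon} shows that the polygon system is lossless and contains a circumscribed conic. This conic spans an extreme ray of $\Pos(D)$ and is neither semi-definite nor a product, so it fails \eqref{eq:jr}.\hfill$\square$

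\end{document}
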